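# A Double-Counting Proof of the Autocorrelation-Run Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai's autocorrelation-run formula gives the autocorrelation function of a periodic binary sequence as a weighted alternating sum over its strings of consecutive runs. We prove the formula, for every periodic binary sequence and every positive shift, by counting the run strings in a sliding window. The count gives the closed formula directly and shows that each weight is a number of windows.

**Key words:** Binary sequences, autocorrelation function, run string, double counting.

## 1 Introduction

Let $s=(s_j)_{j\in\mathbb Z}$ be a sequence of 0s and 1s with $s_{j+N}=s_j$ for all $j$. Write $T$ for the left shift, $\oplus$ for addition modulo 2, and $wt$ for the number of 1s in one period. The *autocorrelation* of $s$ at shift $t$ is

$$C_s(t)=N-2\,wt(s\oplus T^ts),\qquad\text{where}\quad wt(s\oplus T^ts)=\sum_{j=0}^{N-1}(s_j\oplus s_{j+t}). \tag{1.1}$$

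A *run* is a block of equal symbols that is preceded and followed by the opposite symbol. Runs and autocorrelation are the subjects of two of Golomb's randomness postulates [1]. Cai [2] found a formula that computes the autocorrelation from the run structure; see [2, 3] for its use in the study of difference sets and Hadamard matrices. The proof in [2] orders the $2^{t-1}$ compositions of $t$, attaches a dual set to each, and collapses the resulting sum by a recursion.

The simplest earlier proof known to us is that of Willms [4]; its central step is repeated in [5, Appendix A]. Working with aperiodic autocorrelation, he identifies a signed count of run strings with the autocorrelation of the difference sequence. He then identifies the latter, up to sign, with the second difference of the original autocorrelation. A closed formula follows by computing two initial values and solving this recurrence by induction [4, Theorem 1, Lemma 2, Corollary 4, Lemma 5]. He deduces the periodic case from the aperiodic one, and notes that the argument can also be adapted to it directly. He also reports that the aperiodic relation had essentially appeared in earlier work on a run correlation technique.

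In this paper we prove Cai's formula by one double count at a fixed shift $t$. The term $s_j\oplus s_{j+t}$ is the parity of the number $m$ of symbol changes between positions $j$ and $j+t$. This parity equals

$$m-2(m-1)+2(m-2)-\cdots,$$

where the sum stops on reaching zero, and $m-\ell$ counts the strings of $\ell$ runs between the two positions. Adding over $j$ gives the formula. Even compared with the direct periodic version of Willms's argument, this removes the auxiliary sequence and its autocorrelation, the second-difference lemma, the initial values and the solution of the recurrence.

Two of the ideas have earlier sources. A run string is described by its two end boundaries in [4]. Reading a correlation as the parity of a number of sign changes, and relating that number to sums of successive intervals, is classical in the theory of zero crossings of random signals; see McFadden [6]. Our count can be viewed as a finite counterpart of that idea. No result from these papers is assumed.

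Section 2 fixes the notation and makes two observations on windows. Section 3 states and proves the formula. Section 4 illustrates the count, and Section 5 applies it to truncations of the formula.

## 2 Preliminaries

### 2.1 Run Strings

We keep the notation of [2]. The number of runs per period is $\gamma$. A *run string* of type $R_{i_1}\cdots R_{i_\ell}$ consists of $\ell\ge1$ consecutive runs of lengths $i_1,\dots,i_\ell$, and its *total length* is $i=i_1+\cdots+i_\ell$. The number of such strings that start in one period is $\mathcal N_s(R_{i_1}\cdots R_{i_\ell})$. A constant sequence has no runs, so all these numbers are then zero.

Call $p\in\mathbb Z$ a *boundary* if $s_{p-1}\ne s_p$. The boundaries are the starting positions of the runs, so there are $\gamma$ of them per period. The run strings are exactly the blocks $s_p\cdots s_{q-1}$ for which $p<q$ are boundaries.

### 2.2 Observations

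Fix $t\ge1$. The *window* $W_j$ is the set $\{j+1,\dots,j+t\}$. We say that it *contains* the run string $s_p\cdots s_{q-1}$ if both $p$ and $q$ belong to $W_j$.

**Observation 2.1** *A window with $m$ boundaries contains $\max(m-\ell,0)$ strings of $\ell$ runs.*

Indeed, these strings go from its $a$th to its $(a+\ell)$th boundary, for $1\le a\le m-\ell$.

**Observation 2.2** *A boundary lies in $t$ windows. A run string of total length $i$ lies in $\max(t-i,0)$ windows.*

Indeed, for $i\ge0$, both $p$ and $p+i$ belong to $W_j$ exactly when $p+i-t\le j\le p-1$.

## 3 Main Result

We state the formula in all three forms given in [2], where the range is $1\le t\le N$. Throughout, $s$ is any binary sequence of period $N$ and $t$ is any positive integer. The sums range over all $\ell\ge1$ and all positive integers $i_1,\dots,i_\ell$ with $i=i_1+\cdots+i_\ell<t$.

**Theorem 3.1 (Cai)**

$$C_s(t)=N-2t\gamma-4\sum_{i_1+\cdots+i_\ell<t}(-1)^\ell(t-i)\,\mathcal N_s(R_{i_1}\cdots R_{i_\ell}). \tag{3.1}$$

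**Theorem 3.2 (Cai)**

$$wt(s\oplus T^ts)=t\gamma+2\sum_{i_1+\cdots+i_\ell<t}(-1)^\ell(t-i)\,\mathcal N_s(R_{i_1}\cdots R_{i_\ell}). \tag{3.2}$$

**Theorem 3.3 (Cai)**

$$wt(s\oplus T^ts)-wt(s\oplus T^{t-1}s)=\gamma+2\sum_{i_1+\cdots+i_\ell<t}(-1)^\ell\,\mathcal N_s(R_{i_1}\cdots R_{i_\ell}). \tag{3.3}$$

**Proof of Theorem 3.2** Suppose that $W_j$ has $m$ boundaries. The symbol changes $m$ times on the way from $s_j$ to $s_{j+t}$, so $s_j\oplus s_{j+t}$ equals the sum $1-1+1-\cdots$ with $m$ terms. Writing each 1 as a difference of consecutive integers gives

$$s_j\oplus s_{j+t}=\sum_{\ell=0}^{m-1}(-1)^\ell\big[(m-\ell)-(m-\ell-1)\big]=m+2\sum_{\ell=1}^{m}(-1)^\ell(m-\ell).$$

By Observation 2.1, the right side counts $1$ for each boundary in $W_j$ and $2(-1)^\ell$ for each string of $\ell$ runs in $W_j$.

Now add over one period, that is, count the incidences of windows with boundaries and run strings up to translation by multiples of $N$. The left side gives $wt(s\oplus T^ts)$. By Observation 2.2, each of the $\gamma$ boundaries contributes $t$ to the right side. Each string of $\ell$ runs and total length $i$ contributes $2(-1)^\ell(t-i)$ if $i<t$, and nothing otherwise. This is (3.2). $\square$

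Substituting (3.2) into (1.1) gives Theorem 3.1. Subtracting (3.2) at $t-1$ from (3.2) at $t$ gives Theorem 3.3; for $t=1$, note that (3.2) at shift $0$ reads $0=0$.

## 4 Examples

For fixed $t$, group the terms of (3.2) by their number of runs. Put $S_0=t\gamma$ and, for each fixed $\ell\ge1$,

$$S_\ell=\sum_{i_1+\cdots+i_\ell<t}(t-i)\,\mathcal N_s(R_{i_1}\cdots R_{i_\ell}).$$

Then (3.2) reads $wt(s\oplus T^ts)=S_0-2S_1+2S_2-\cdots$.

**Example 4.1** For $t=4$ we have $S_\ell=0$ when $\ell\ge4$, and

$$\begin{aligned}
S_0&=4\gamma,\\
S_1&=3\mathcal N_s(R_1)+2\mathcal N_s(R_2)+\mathcal N_s(R_3),\\
S_2&=2\mathcal N_s(R_1R_1)+\mathcal N_s(R_1R_2)+\mathcal N_s(R_2R_1),\\
S_3&=\mathcal N_s(R_1R_1R_1).
\end{aligned}$$

**Example 4.2** Take $t=4$ and the sequence $s=(1110100)=(R_3R_1R_1R_2)$ of period 7. Its boundaries are $0,3,4,5$ modulo 7.

**Table I:** The contents of the windows $W_j$.

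| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | Total |
|---|---|---|---|---|---|---|---|---|
| Boundaries | 2 | 3 | 3 | 3 | 2 | 1 | 2 | $S_0=16$ |
| Strings of one run | 1 | 2 | 2 | 2 | 1 | 0 | 1 | $S_1=9$ |
| Strings of two runs | 0 | 1 | 1 | 1 | 0 | 0 | 0 | $S_2=3$ |
| $s_j\oplus s_{j+4}$ | 0 | 1 | 1 | 1 | 0 | 1 | 0 | $4$ |

In each column, the first three entries taken with coefficients $1,-2,2$ give the last entry. The totals therefore satisfy the same relation, $16-18+6=4$, and $C_s(4)=-1$.

## 5 Applications

The double count gives a meaning to each $S_\ell$ separately. This yields bounds of Bonferroni type when only the strings with a limited number of runs have been counted.

**Proposition 5.1** *Let $s$ be a binary sequence of period $N$, let $t,L\ge1$, and put*

$$U_L=S_0+2\sum_{\ell=1}^{L-1}(-1)^\ell S_\ell+(-1)^LS_L.$$

*Then $C_s(t)\ge N-2U_L$ if $L$ is odd, and $C_s(t)\le N-2U_L$ if $L$ is even. Equality holds if no window has more than $L$ boundaries.*

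**Proof** Let $m_j$ be the number of boundaries in $W_j$. Observations 2.1 and 2.2 give $S_\ell=\sum_{j=0}^{N-1}\max(m_j-\ell,0)$ for every $\ell\ge0$. Hence $S_\ell-S_{\ell+1}$ is the number of $j$ in one period with $m_j>\ell$, and

$$U_L=\sum_{\ell=0}^{L-1}(-1)^\ell(S_\ell-S_{\ell+1})=\#\{0\le j<N:\ \min(m_j,L)\text{ is odd}\}.$$

On the other hand, $wt(s\oplus T^ts)$ counts the $j$ for which $m_j$ is odd. The two counts agree on the windows with $m_j\le L$. Of the remaining windows, $U_L$ counts all when $L$ is odd and none when $L$ is even. The claims now follow from (1.1). $\square$
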